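# How Much of the Responsibility Gap Can an Order Close?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Making agents act in sequence may shrink a responsibility gap without removing it. This article asks what share of the violations of a deontic constraint can always be given a responsible agent by choosing the order well. Suppose that $n$ agents have two actions each and that half of the action profiles are violations. For an order fixed in advance, the worst-case share is $\Theta(\log^2 n/n)$. It rises to $\Theta(1/\sqrt n)$ for monotone constraints, where a random order suffices. If the next agent can be chosen in response to earlier actions, then, for odd $n$, majority voting is exactly the worst case among all such constraints, with a share asymptotic to $\sqrt{2/(\pi n)}$.

## 1. Introduction

### 1.1. Motivation

When a collective decision goes wrong, one would like to be able to name somebody who could have prevented it. Jiang and Naumov [1] study this requirement for mechanisms in which every agent acts once and sees all earlier actions. A *deontic constraint* specifies the permissible combinations of actions. In line with the principle of alternative possibilities [2], an agent is *responsible* for a violation if she had an action that secured the constraint regardless of the later agents. A violation with no responsible agent belongs to the *responsibility gap*. They prove that deciding gap-freeness under a given order is $\Pi_3$-complete. They also show by examples that an order sometimes closes the gap and sometimes cannot, and they leave the minimisation of the gap for future research.

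Other work also concentrates on closing the gap completely. Naumov and Tao [3] characterise the gap-free mechanisms of a related perfect-information model. The proposed remedies include higher-order responsibility [4, 5], laws that ban some actions [6], and redistribution of control among the agents [7].

We keep the agents, their actions, and the constraint unchanged, and ask *how much of the gap the order alone is guaranteed to close*. We are not aware of earlier work on this question.

### 1.2. Coverage of an Order

A dispatcher D sends one of two crews, A and B, to a repair job. Each crew decides whether to prepare. The constraint is violated if the crew that is sent is unprepared. Table 1 lists the four violations and the agents responsible for them under two orders.

| Crew sent | A prepares | B prepares | Order D, A, B | Order A, B, D |
|---|---|---|---|---|
| A | no | no | A | nobody |
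| A | no | yes | A | D |
| B | no | no | B | nobody |
| B | yes | no | B | B and D |

*Table 1: Dispatch mechanism.*

We call a violation *covered* if somebody is responsible for it. The *coverage* of an order is the share of the violations that it covers. The two orders in Table 1 have coverage $1$ and $1/2$.

Compare this with a panel of three that must approve a safety measure by majority. A rejection is covered only if the first two votes are split. Thus, every order has coverage $1/2$.

### 1.3. Mechanisms with a Chair

The order need not be announced in advance. Meetings often have a *chair*, who has no vote but decides whom to call next after hearing the earlier speakers.

A simple policy for a chair is to call the agent whose action splits the remaining violations most evenly. In Table 1, the dispatcher splits them $2:2$ and each crew splits them $3:1$, so the policy correctly starts with the dispatcher. We will see that this policy has an optimal worst-case guarantee.

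### 1.4. Pivotal Agents

An agent with two actions is *pivotal* if changing her action alone changes whether the constraint holds. Call a constraint *balanced* if exactly half of the profiles violate it. By the theorem of Kahn, Kalai, and Linial [8], every balanced constraint has an agent who is pivotal under an $\Omega(\log n/n)$ share of the profiles. Letting her act last gives coverage $\Omega(\log n/n)$. This is the best guarantee that we can read off from earlier results, even with a chair or for monotone constraints. The tribes function of Ben-Or and Linial [9] shows that no single agent need be pivotal more often.

Harper's isoperimetric theorem [10] shows that *some* agent is pivotal under an $\Omega(1/\sqrt n)$ share of the violations. However, her identity may become clear only after she has acted, so this does not give coverage. Sequential revelation of the inputs of a Boolean function is studied in [11], where an adversary alters some inputs, and in [12], which shows that a balanced function with small influences usually stays undecided until late in a random order. Neither work optimises the order.

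### 1.5. Contribution and Outline

Table 2 shows the coverage of the best order or chair for the worst balanced constraint. There,
$$\kappa_n=\binom{n-1}{\lfloor n/2\rfloor}2^{1-n}\sim\sqrt{\frac{2}{\pi n}}.$$

| Balanced constraints | Fixed order | Chair |
|---|---|---|
| any finite action sets | $2^{1/n}-1$ | $2^{1/n}-1$ |
| two actions | $\Theta(\log^2 n/n)$ | exactly $\kappa_n$ |
| two actions, monotone | $\Theta(1/\sqrt n)$ | exactly $\kappa_n$ |

*Table 2: Infimum of the best coverage, for odd $n$.*

The first row is a quick consequence of the Loomis–Whitney inequality. The other two rows are our main results, and their lower bounds extend to unbalanced constraints. The constraint that shows the tightness of $\log^2n/n$ has a further property: a chair can make *exactly one* agent responsible for *every* violation of it.

Section 2.1 gives the definitions and Section 2.2 treats arbitrary action sets. Section 2.3 solves the problem for chairs. Section 2.4 collects analytic tools, which Sections 2.5 and 2.6 apply to fixed orders. Section 3 concludes.

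## 2. Technical Results

### 2.1. Formal Setting

Agents $1,\dots,n$ have finite nonempty sets of actions. A *profile* $x$ assigns an action $x_i$ to each agent $i$. A *constraint* is a function $\gamma$ from profiles to $\{0,1\}$, and $x$ is a *violation* if $\gamma(x)=0$. Unless stated otherwise, probabilities and expectations refer to a uniformly random profile. We write $p=\Pr[\gamma=0]$.

**Definition 1.** A *chair* is a function that, given the actions of a proper subset of the agents, names an agent outside this subset. An *order* is a chair that always calls the agents in the same sequence.

A chair and a profile together determine the sequence in which the agents are called. For orders, the next definition agrees with the one in [1].

**Definition 2.** Agent $i$ is *responsible* under a violation $x$ if she has an action $a$ such that $\gamma(y)=1$ for every profile $y$ that has $y_i=a$ and agrees with $x$ on the agents called before $i$.

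**Definition 3.** For $p>0$, the *coverage* of a chair is the share of the violations under which at least one agent is responsible.

Except in Section 2.2, all constraints are *binary*, meaning that the profiles form the cube $\{0,1\}^n$. We write $|x|$ for the number of ones in $x$. Profiles $x^{\oplus i}$ and $x^{i\to a}$ result from flipping $x_i$ and from setting it to $a$. For a set $U$ of agents, the *subcube* $x[U]$, of dimension $|U|$, consists of the profiles that agree with $x$ outside $U$. Agent $i$ is *pivotal* at $x$ if $\gamma(x)\ne\gamma(x^{\oplus i})$. The probability of this event is denoted by $I_i$.

The following is immediate from Definition 2.

**Lemma 1.** *Under a violation of a binary constraint, every responsible agent is pivotal, and the last agent is responsible if she is pivotal.*

### 2.2. Arbitrary Action Sets

The Loomis–Whitney inequality [13] states the following. Let $B$ be a set of profiles, and let $B_i$ be the set of profiles that agree with some member of $B$ on all agents other than $i$. Then $\prod_i\Pr[B_i]\ge\Pr[B]^{n-1}$.

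**Theorem 1.** *Every constraint with $0<p<1$ has an order with coverage at least*
$$\frac{(1-p)^{1-1/n}-(1-p)}{p}.$$
*For each $n$ and each dyadic rational $p\in(0,1)$, no larger value can be guaranteed over all finite action sets, even with a chair.*

*Proof.* Let $B=\gamma^{-1}(1)$. Some agent $i$ has $\Pr[B_i]\ge(1-p)^{1-1/n}$. If she acts last, then she is responsible under every profile in $B_i\setminus B$.

For the second statement, take a dyadic rational $\beta$ with $(1-p)^{1/n}\le\beta<1$. Give each agent $2^k$ actions, for a large $k$, and call a share $\beta$ of them careful. Let $B$ be any set of probability $1-p$ in which all agents are careful, and let $\gamma$ be its indicator. Under any chair, only the last agent can be responsible, and only if all earlier agents were careful. The latter event has probability $\beta^{n-1}$ and contains $B$. Hence, the coverage is at most $(\beta^{n-1}-(1-p))/p$. Now let $\beta$ tend to $(1-p)^{1/n}$. ∎

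### 2.3. Coverage with a Chair

In this subsection, we show that quota rules are the worst case for a chair.

Let $S(n,k)=\sum_{j\le k}\binom nj$, where binomial coefficients outside their usual range are zero. For $n\ge1$, define a piecewise linear function $b_n$ on $[0,2^n]$ by
$$b_n\big((1-\theta)S(n,k-1)+\theta S(n,k)\big)=(1-\theta)\binom{n-1}{k-1}+\theta\binom{n-1}{k}\tag{1}$$
for $0\le k\le n$ and $0\le\theta\le1$. Equation (1) also holds for all other integers $k$, because $b_n(0)=b_n(2^n)=0$. The $k$-th piece has length $\binom nk$ and slope $(n-2k)/n$. In particular, $b_n$ is concave.

For $V\subseteq\{0,1\}^n$, the *imbalance* of agent $i$ is $d_i=\big|\sum_{x\in V}(1-2x_i)\big|$. The next lemma is the classical fact that threshold functions maximise the sum of the degree-one Fourier coefficients (compare [14, Chapter 2]).

**Lemma 2.** $\min_i d_i\le b_n(|V|)$.

*Proof.* After renaming actions, we can assume that $d_i=\sum_{x\in V}(1-2x_i)$ for each $i$. Then $\sum_i d_i=\sum_{x\in V}(n-2|x|)$. This is at most the sum of the $|V|$ largest among the $2^n$ numbers $n-2|x|$. By the lengths and slopes of the pieces of $b_n$, that sum equals $n\,b_n(|V|)$. ∎

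The key observation is that the same function $b_n$ both bounds the imbalance and survives any split with that imbalance.

**Lemma 3.** *If $n\ge2$, $0\le v\le2^n$, and $0\le d\le b_n(v)$, then*
$$b_{n-1}\Big(\frac{v+d}2\Big)+b_{n-1}\Big(\frac{v-d}2\Big)\ge b_n(v).$$

*Proof.* Write $v=(1-\theta)S(n,k-1)+\theta S(n,k)$ and let $d^*=b_n(v)$. We have $S(n,j)=S(n-1,j)+S(n-1,j-1)$ and $\binom{n-1}{j}=S(n-1,j)-S(n-1,j-1)$. Thus,
$$\begin{aligned}(v+d^*)/2&=(1-\theta)S(n-1,k-1)+\theta S(n-1,k),\\(v-d^*)/2&=(1-\theta)S(n-1,k-2)+\theta S(n-1,k-1).\end{aligned}$$
By (1), the values of $b_{n-1}$ at these two points add up to
$$(1-\theta)\left[\binom{n-2}{k-1}+\binom{n-2}{k-2}\right]+\theta\left[\binom{n-2}{k}+\binom{n-2}{k-1}\right]=b_n(v).$$
So equality holds for $d=d^*$. The left-hand side of the lemma is an even concave function of $d\in[-d^*,d^*]$. Hence, it is nonincreasing on $[0,d^*]$. ∎

**Definition 4.** The *balancing chair* always calls a remaining agent of least imbalance with respect to the set of violations consistent with the actions taken so far.

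**Lemma 4.** *If a binary constraint has $v$ violations, then, under the balancing chair, the last agent is responsible under at least $b_n(v)$ of them.*

*Proof.* By Lemma 1, it suffices to count the violations at which the last agent is pivotal. We use induction on $n$. If $n=1$, then the count is $0,1,0$ for $v=0,1,2$, which equals $b_1(v)$.

Let $n\ge2$. By Lemma 2, the first agent called has imbalance $d\le b_n(v)$. Her two actions leave constraints on $n-1$ agents with $(v+d)/2$ and $(v-d)/2$ violations. Apply the induction hypothesis to both, and then Lemma 3. ∎

For $0\le k<n$, the *quota rule* $Q_k$ is the constraint violated exactly when $|x|\le k$. It has $S(n,k)$ violations.

**Lemma 5.** *Every chair covers exactly $\binom{n-1}k$ violations of $Q_k$.*

*Proof.* An agent can secure the constraint if and only if at least $k$ earlier agents chose $1$. Thus, a violation is covered if and only if exactly $k$ of the first $n-1$ actions are $1$ and the last action is $0$. For a given chair, profiles correspond bijectively to sequences of actions, and there are $\binom{n-1}k$ such sequences. ∎

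Equation (1) gives $b_n(2^{n-1})=\binom{n-1}{\lfloor n/2\rfloor}$. Combining Lemmas 4 and 5, we obtain our first main result.

**Theorem 2.** *For every binary constraint with $v$ violations, the balancing chair covers at least $b_n(v)$ of them. If $v=S(n,k)$ with $0\le k<n$, then no chair covers more for $Q_k$. In particular, every balanced binary constraint has a chair with coverage at least $\kappa_n$, and, for odd $n$, majority voting admits no more.*

This guarantee can be approached efficiently. The slopes of $b_m$ lie in $[-1,1]$. So, if $m$ agents remain and the chosen imbalance exceeds the least one by $\varepsilon2^m$, then Lemma 3 loses at most $\varepsilon 2^m$. By Hoeffding's inequality, estimating the imbalances from $O(\varepsilon^{-2}\log 2n)$ random completions keeps the expected excess below $\varepsilon2^m$. The resulting randomised chair covers at least $b_n(v)-n\varepsilon2^n$ violations in expectation.

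### 2.4. The Noise Operator

We use standard notions from the analysis of Boolean functions [14]. For $g:\{0,1\}^n\to\mathbb R$, let
$$D_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to0})\big).$$
For $0\le\rho\le1$, let $T_\rho g(x)=\mathbb E\,g(y)$, where $y$ results from flipping each coordinate of $x$ independently with probability $(1-\rho)/2$. Neither $D_ig$ nor $T_\rho D_ig$ depends on $x_i$. The hypercontractive inequality [14, Chapter 9] states that
$$\|T_\rho g\|_2\le\|g\|_{1+\rho^2}.\tag{2}$$
In terms of Fourier coefficients, $\sum_i\mathbb E[T_\rho D_ig\cdot D_ih]=\sum_{S\neq\emptyset}|S|\rho^{|S|-1}\hat g(S)\hat h(S)$. Hence,
$$\operatorname{Cov}(g,h)=\int_0^1\sum_i\mathbb E[T_\rho D_ig\cdot D_ih]\,d\rho.\tag{3}$$
The next bound is also known. The identity in its proof is used, for example, in [15].

**Lemma 6.** *For every binary constraint $\gamma$, profile $x$, and $\rho<1$,*
$$\sum_i\big(T_\rho D_i\gamma(x)\big)^2\le\frac1{4(1-\rho^2)}.$$

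*Proof.* With $y$ as above, the variables $\xi_i=\big(2y_i-1-\rho(2x_i-1)\big)/\sqrt{1-\rho^2}$ are orthonormal and have mean zero. The function $\gamma(y)-(2y_i-1)D_i\gamma(y)$ does not depend on $y_i$. Thus, $\mathbb E[\gamma(y)\xi_i]=\sqrt{1-\rho^2}\,T_\rho D_i\gamma(x)$. By Bessel's inequality, the squares of these numbers add up to at most $\operatorname{Var}\gamma(y)\le1/4$. ∎

### 2.5. Coverage with a Fixed Order

We build an order backwards, so that each of about $\log n$ final agents covers a new share of about $\log n/n$. This requires a version of the Kahn–Kalai–Linial theorem that tolerates the deletion of a small set of profiles. It is in the spirit of the robust isoperimetric inequalities of [16, 17], and we prove it directly.

**Lemma 7.** *Let $M\subseteq\{0,1\}^n$ and $\eta,\delta\in(0,1)$. Suppose that, for each agent $i$,*
$$\Pr[\,i\text{ is pivotal at }x\text{ and }x,x^{\oplus i}\notin M\,]\le\eta.$$
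*Then*
$$p(1-p)\le\frac{n\eta}{2\ln(1/\eta)}+4\Pr[M]\sqrt{n/\delta}+\frac\delta4\sum_iI_i.$$

*Proof.* Write $D_i\gamma=g_i+h_i$, where $g_i(x)=D_i\gamma(x)$ if $x,x^{\oplus i}\notin M$, and $g_i(x)=0$ otherwise. Fix $u\in[0,1)$ and put $\rho=\sqrt u$. Consider the vector-valued functions $\mathbf a=(T_\rho g_i)_i$, $\mathbf b=(T_\rho h_i)_i$, and $\mathbf v=\mathbf a+\mathbf b$. Since $T_u=T_\rho T_\rho$ and $T_\rho$ is self-adjoint, equation (3) gives
$$p(1-p)=\int_0^1\mathbb E\|\mathbf v\|^2\,du.\tag{4}$$

Each $|g_i|$ equals $1/2$ on a set of probability at most $\eta$ and vanishes elsewhere. So, by (2),
$$\mathbb E\|\mathbf a\|^2\le\frac n4\eta^{2/(1+u)}\le\frac n4\eta^{1+(1-u)/2}.$$

Next, $|h_i(y)|\le\frac12\big(1_M(y)+1_M(y^{\oplus i})\big)$. Flipping one coordinate of $y$ changes its probability under the noise by a factor of at most $(1+\rho)/(1-\rho)$. Thus, pointwise,
$$|T_\rho h_i|\le\frac{T_\rho1_M}{1-\rho}\le\frac{2\,T_\rho1_M}{1-u}.$$
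Hence, $\mathbb E\|\mathbf b\|\le2\sqrt n\Pr[M]/(1-u)$.

From $\|\mathbf v\|^2=\langle\mathbf v,\mathbf a\rangle+\langle\mathbf v,\mathbf b\rangle$ we get $\|\mathbf v\|^2\le\|\mathbf a\|^2+2\|\mathbf v\|\|\mathbf b\|$. By Lemma 6, $2\|\mathbf v\|\le(1-u)^{-1/2}$ at every profile. Therefore,
$$\mathbb E\|\mathbf v\|^2\le\frac n4\eta^{1+(1-u)/2}+2\sqrt n\Pr[M](1-u)^{-3/2}.$$
Use this bound in (4) for $u\le1-\delta$. For $u>1-\delta$, use $\mathbb E\|\mathbf v\|^2\le\sum_i\|D_i\gamma\|_2^2=\frac14\sum_iI_i$. Integration gives the three terms in the statement. ∎

**Lemma 8.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, every binary constraint with $p(1-p)\ge n^{-1/10}$ has an order with coverage at least $(1-p)\ln^2n/(6n)$.*

*Proof.* If $I_i\ge\ln^2n/n$ for some $i$, then let $i$ act last. By Lemma 1, the coverage is at least $I_i/(2p)$, which suffices. So assume that $I_i<\ln^2n/n$ for all $i$.

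Put $\eta=p(1-p)\ln n/n$. For a set $U$ of agents, let $M_U$ be the set of profiles $x$ such that $\gamma$ is not constant on $x[U]$.

**Claim 8.1.** *If $|U|\le(\ln n)/3$, then there is an agent $i\notin U$ such that*
$$\Pr[\,i\text{ is pivotal at }x\text{ and }x,x^{\oplus i}\notin M_U\,]>\eta.$$

*Proof of Claim.* Each subcube $x[U]\subseteq M_U$ contains a profile at which a member of $U$ is pivotal. Since $2^{|U|}\le n^{1/4}$,
$$\Pr[M_U]\le2^{|U|}\sum_{j\in U}I_j\le n^{-3/4}\ln^3n.$$
Suppose that no agent satisfies the inequality of the claim. For large $n$, we have $\ln(1/\eta)\ge\frac34\ln n$. Then Lemma 7 with $\delta=n^{-1/4}$ yields
$$p(1-p)\le\tfrac23p(1-p)+4n^{-1/8}\ln^3n+n^{-1/4}\ln^2n.$$
For large $n$, this contradicts $p(1-p)\ge n^{-1/10}$. So some agent satisfies the inequality. She is not in $U$, because members of $U$ are pivotal only at profiles in $M_U$. ⊠

Let $K=\lceil(\ln n)/3\rceil$ and $U_0=\emptyset$. For $0\le t<K$, let $i_t$ be the agent given by the claim for $U_t$, and let $U_{t+1}=U_t\cup\{i_t\}$. Take any order that ends with $i_{K-1},\dots,i_1,i_0$.

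Let $B_t$ be the set of violations $x$ such that $i_t$ is pivotal at $x$ and $x,x^{\oplus i_t}\notin M_{U_t}$. Flipping the action of $i_t$ preserves the event in the claim and changes the value of $\gamma$. Thus, $\Pr[B_t]>\eta/2$.

If $x\in B_t$, then $\gamma$ equals $1$ on all of $x^{\oplus i_t}[U_t]$. The agents acting after $i_t$ are exactly those in $U_t$, so $i_t$ is responsible under $x$. Moreover, if $t<t'$, then $B_t\subseteq M_{U_{t'}}$, while $B_{t'}$ is disjoint from $M_{U_{t'}}$. Hence, the sets $B_t$ are pairwise disjoint, and the coverage is at least $K\eta/(2p)\ge(1-p)\ln^2n/(6n)$. ∎

To show that this bound is tight, we let the agents elect a delegate who decides the outcome, by a tribes-like election in which everybody has little influence. On a rare set of profiles, the meaning of the delegate's action is reversed. This set meets every large subcube, so agents who act early cannot guarantee anything. Let $w=\lceil\log_2n\rceil$.

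**Lemma 9.** *For large $n$, there is a union $A$ of at most $n$ linear subspaces of $\mathbb F_2^n$ such that $\Pr[A]\le1/n$ and $1_A$ is not constant on any subcube of dimension at least $2w+1$.*

*Proof.* Choose $n$ independent $2w\times n$ matrices over $\mathbb F_2$, each with an all-ones first row and uniformly random other entries. Fix a set $U$ of $2w+1$ columns. In a given matrix, each nonempty set of rows sums to zero on $U$ with probability at most $2^{-2w-1}$. So the columns in $U$ have rank less than $2w$ with probability less than $1/2$. This happens in all $n$ matrices with probability less than $2^{-n}$. By the union bound, we can fix the matrices so that every such $U$ has rank $2w$ in at least one of them.

Let $A$ be the union of the kernels of those matrices that have rank $2w$. Then $\Pr[A]\le n2^{-2w}\le1/n$. By the choice of the matrices, every subcube of dimension $2w+1$ meets one of the kernels. It also contains a profile with an odd number of ones, which lies in none of them. ∎

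**Lemma 10.** *For large $n$, there is a balanced binary constraint, given by a Boolean formula of size polynomial in $n$, such that*

1. *some chair makes exactly one agent responsible under every violation;*
2. *every order has coverage at most $(6+o(1))(\log_2n)^2/n$.*

*Proof.* Form $m=\lfloor n/(w+1)\rfloor$ disjoint committees, each with $w$ electors and one delegate. Leftover agents belong to no committee. The *score* of a committee is the binary number written by its electors. The committee with the highest score wins, with ties going to the lowest index. Let $d(x)$ be the delegate of the winner. With $A$ from Lemma 9, define
$$\gamma(x)=x_{d(x)}\oplus1_A\big(x^{d(x)\to0}\big).$$
Comparisons and parities have formulae of polynomial size, and hence so does $\gamma$. Flipping the action of $d(x)$ preserves both the winner and the second term. So $d(x)$ is always pivotal, and $\gamma$ is balanced.

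Let the chair call all electors first and $d(x)$ last. By Lemma 1, agent $d(x)$ is responsible under each violation $x$. After any action of an earlier agent, take any completion $y$ of the actions taken so far. Agent $d(y)$ has not acted yet, so $y^{\oplus d(y)}$ is also a completion. One of these two profiles is a violation. Thus, no earlier agent is responsible, which proves item 1.

**Claim 10.1.** *The constraint is not constant on any subcube of dimension at least $3w+2$.*

*Proof of Claim.* Write the subcube as $z[U]$, where $z_i=1$ for all $i\in U$. Let $U'$ be $U$ without the members of the committee that wins under $z$. Then $|U'|\ge2w+1$. On $z[U']$, this committee keeps its score and no other score exceeds its value under $z$. So the delegate $d=d(z)$ and her action are the same throughout $z[U']$. The map $x\mapsto x^{d\to0}$ sends $z[U']$ onto a subcube of the same dimension, on which $1_A$ is not constant by Lemma 9. ⊠

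**Claim 10.2.** *$I_i\le2/m+6/n$ for each agent $i$.*

*Proof of Claim.* A given committee wins with probability at most
$$\sum_{s=1}^{2^w}2^{-w}(s/2^w)^{m-1}\le\frac1m+2^{-w}\le\frac1m+\frac1n.$$
The map $x\mapsto x^{d(x)\to0}$ preserves the winner, so it is at most two-to-one. Hence, the second term of $\gamma$ equals $1$ with probability at most $2/n$.

Suppose that $i$ belongs to the winning committee under neither $x$ nor $x^{\oplus i}$. Then the first term of $\gamma$ is the same at both profiles. In this case, $i$ can be pivotal only if the second term equals $1$ at one of them. Therefore, $I_i\le2(1/m+1/n)+4/n$. ⊠

By Claim 10.1, only the last $3w+2$ agents of an order can be responsible. By Lemma 1, agent $i$ is responsible under at most a share $I_i$ of the violations of a balanced constraint. So the coverage is at most $(3w+2)(2/m+6/n)$, which proves item 2. ∎

Lemmas 8 and 10 give our second main result.

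**Theorem 3.** *The minimum, over balanced binary constraints on $n$ agents, of the coverage of the best order is $\Theta(\log^2n/n)$. The same is true of the minimum over those among them for which some chair avoids both gap and diffusion, that is, makes exactly one agent responsible under every violation.*

### 2.6. Monotone Constraints

A binary constraint is *monotone* if $x\le y$ coordinatewise implies $\gamma(x)\le\gamma(y)$. Quota rules are monotone. So are the Pollution and Clemency mechanisms of [1], after renaming actions. In this subsection, we fix a nonconstant monotone constraint with $n\ge2$ and analyse a uniformly random order.

Let $R(x)$ be the probability that the random order makes somebody responsible under $x$. Say that agent $i$ can *rescue* profile $y$ if $\gamma(y)=0$ and $\gamma(y^{i\to1})=1$. Let $s(y)$ be the number of agents who can rescue $y$.

To generate the order, give the agents independent exponential *clocks* $c_1,\dots,c_n$ of mean $1$, independent of the profile. The agents act in decreasing order of their clocks. For $t\ge0$, let $x(t)$ result from $x$ by resetting to $0$ the actions of all agents with $c_i\le t$. We write $\mathbb E_c$ for expectation over the clocks alone, and $\mathbb E$ for expectation over both the clocks and the profile.

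**Lemma 11.** $R(x)=(1-\gamma(x))\;\mathbb E_c\big[1-\exp\big(-\int_0^\infty s(x(t))\,dt\big)\big]$.

*Proof.* We can assume that $x$ is a violation. Then so is each $x(t)$. By monotonicity, an agent with $x_i=1$ is not responsible and can rescue no $x(t)$. Fix the clocks of these agents, which determines the path $x(\cdot)$.

Consider an agent with $x_i=0$. The times at which she can rescue $x(t)$ form an initial interval of $[0,\infty)$, of some length $a_i\in[0,\infty]$. By monotonicity, she is responsible if and only if the constraint holds when she chooses $1$ and all later agents choose $0$. This means that she can rescue $x(c_i)$. These events are independent and have probabilities $1-e^{-a_i}$. Finally, $\sum_ia_i=\int_0^\infty s(x(t))\,dt$. ∎

Put
$$\tau=1/\sqrt n,\qquad\Delta(y)=n-2|y|,\qquad W(y)=\exp\big(\tau\max\{0,\Delta(y)\}\big).$$
For a uniform $x$ and $0\le t\le\tau$, the density of $x(t)$ with respect to the uniform distribution is
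$$\omega_t(y)=e^{-t|y|}(2-e^{-t})^{n-|y|}\le e^{t\Delta(y)}\le W(y).\tag{5}$$

**Lemma 12.** *$\mathbb E[W^2]+\tau\,\mathbb E[sW^2]\le C$, where $C=1+e^2+2e^8$.*

*Proof.* We have $W^2\le1+e^{2\tau\Delta}$ and $\mathbb E\,e^{\lambda\Delta}=(\cosh\lambda)^n\le e^{\lambda^2n/2}$. So $\mathbb E[W^2]\le1+e^2$.

Let $\lambda\in\{0,2\tau\}$. By monotonicity, $s(y)=\sum_{i:y_i=0}\big(\gamma(y^{i\to1})-\gamma(y)\big)$. Collecting the coefficient of each value $\gamma(y)$ gives
$$\mathbb E[s\,e^{\lambda\Delta}]=\mathbb E\big[\gamma(y)e^{\lambda\Delta(y)}\big((e^{2\lambda}-1)|y|-\Delta(y)\big)\big].$$
Here $0\le(e^{2\lambda}-1)|y|\le(e^4-1)\sqrt n$, $\|\Delta\|_2=\sqrt n$, and $\|e^{\lambda\Delta}\|_2\le e^4$. By the Cauchy–Schwarz inequality, $\mathbb E[s\,e^{\lambda\Delta}]\le e^8\sqrt n$. Adding the bounds for the two values of $\lambda$ gives $\tau\,\mathbb E[sW^2]\le2e^8$. ∎

Let $\ell_i$ be the measure of the set of times $t\in[0,\tau]$ at which agent $i$ can rescue $x(t)$, and let $\|\ell\|=(\sum_i\ell_i^2)^{1/2}$. We bound $\mathbb E\|\ell\|$ from both sides. The lower bound is a variant of Talagrand's inequality for one-sided gradients [18].

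**Lemma 13.** $\mathbb E\|\ell\|\ge\tau p(1-p)^2/4$.

*Proof.* Let $F(x)=\tau^{-1}\int_0^\tau\mathbb E_c\,\gamma(x(t))\,dt$. Then $0\le F\le\gamma$, so $\operatorname{Cov}(\gamma,F)=p\,\mathbb EF$. For $t\le\tau$,
$$\mathbb E[1/\omega_t]=\big(1-(1-e^{-t})^2\big)^{-n}\le(1-1/n)^{-n}\le4.$$
By the Cauchy–Schwarz inequality, $(1-p)^2\le\mathbb E[\gamma\omega_t]\,\mathbb E[1/\omega_t]\le4\,\mathbb E\,\gamma(x(t))$. Hence,
$$\operatorname{Cov}(\gamma,F)\ge p(1-p)^2/4.$$

On the other hand, $T_\rho D_i\gamma\cdot D_iF$ does not depend on $x_i$. So, by (3) and Lemma 6,
$$\operatorname{Cov}(\gamma,F)=2\int_0^1\mathbb E\sum_{i:x_i=0}T_\rho D_i\gamma(x)\,D_iF(x)\,d\rho\le\frac\pi2\,\mathbb E\Big(\sum_{i:x_i=0}D_iF(x)^2\Big)^{1/2}.$$
Suppose that $x_i=0$. With the same clocks, the path started at $x^{i\to1}$ is, at time $t$, either $x(t)$ or $x(t)^{i\to1}$. Thus, $0\le D_iF(x)\le\mathbb E_c\ell_i/(2\tau)$. By convexity of the Euclidean norm, $\operatorname{Cov}(\gamma,F)\le\frac{\pi}{4\tau}\mathbb E\|\ell\|\le\mathbb E\|\ell\|/\tau$. ∎

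**Lemma 14.** $(\mathbb E\|\ell\|)^2\le2C\tau\,\mathbb ER$.

*Proof.* Let $L_t=\int_t^\tau s(x(u))\,du$. The number $\|\ell\|^2$ is twice the integral, over $0\le t<u\le\tau$, of the number of agents who can rescue both $x(t)$ and $x(u)$. Hence,
$$\|\ell\|^2\le2\int_0^\tau\big(1-\gamma(x(t))\big)L_t\,dt.$$
Define
$$X=W(x(\tau))+\int_0^\tau s(x(u))W(x(u))\,du,\qquad Y=\int_0^\tau\frac{\big(1-\gamma(x(t))\big)(1-e^{-L_t})}{W(x(t))}\,dt.$$
Since $W(x(t))$ is nondecreasing in $t$, we have $(1+L_t)W(x(t))\le X$. Also, $L\le(1+L)(1-e^{-L})$ for all $L\ge0$. Together these give $\|\ell\|^2\le2XY$.

By (5) and Lemma 12, $\mathbb EX\le C$. The clocks are memoryless, so, given $x(t)=y$, the rest of the path is distributed as a path started at $y$. By Lemma 11, the conditional expectation of the numerator in $Y$ is therefore at most $R(y)$. Thus, by (5),
$$\mathbb EY\le\int_0^\tau\mathbb E[\omega_tR/W]\,dt\le\tau\,\mathbb ER.$$
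The Cauchy–Schwarz inequality now gives $(\mathbb E\|\ell\|)^2\le2\,\mathbb EX\,\mathbb EY\le2C\tau\,\mathbb ER$. ∎

The expected coverage of the random order is $\mathbb ER/p$. Lemmas 13 and 14, together with Lemma 5, give our last result.

**Theorem 4.** *For every nonconstant monotone binary constraint on $n\ge2$ agents, a uniformly random order has expected coverage at least*
$$\frac{p(1-p)^4}{32C\sqrt n},$$
*where $C$ is the absolute constant of Lemma 12. For balanced constraints and odd $n$, majority voting shows that no order or chair can improve this guarantee by more than a constant factor.*

## 3. Conclusion

We have determined how much of the responsibility gap can always be closed by deciding who acts when. For balanced constraints with two actions per agent, a fixed order guarantees a share of order $\log^2n/n$, and a chair guarantees a share of order $1/\sqrt n$. For monotone constraints, the two guarantees differ by at most a constant factor. With unrestricted action sets, they coincide and are of order $1/n$. Although gap-freeness is hard to verify [1], both guarantees of order $1/\sqrt n$ come from simple procedures: calling the agent of least imbalance, and shuffling the agents.

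Our results weigh all profiles equally, and our lower bounds do not limit diffusion. We do not know the worst-case share of violations for which a chair can make exactly one agent responsible. We also do not know whether majority voting is exactly the worst balanced monotone constraint for a fixed order, as it is for a chair.
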